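# SINGLE SWAPS SUFFICE: SCORE ALIGNMENT WITH WEIGHT DECAY TEACHES ONE-LAYER LINEAR ATTENTION TO FOLLOW EVERY REBINDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that reads $m$ output bindings from its prompt can face $m!$ versions of that prompt. We prove that training on one version and its single swaps can be enough. We study one layer of linear attention with classes as keys and outputs as values. The model may have any number of heads, a shortcut that ignores the prompt, and damped higher-order heads that can express every function of the bindings. Suppose scores are aligned exactly on all single swaps, and weight decay is positive but leaves a nonzero classifier. Then, for arbitrary training data, every global minimizer is exactly equivariant on all inputs and all $m!$ bindings. With a finite alignment weight $\lambda$, the error is $O(1/\lambda)$ at every composition length. Exact equivariance also holds for softmax heads when the training features are orthogonal. Label-symmetric kernels fail on the same views, and paired supervision can fail with or without a KL penalty. We also bound the number of edited prompts required. For $n\le m$ annotations with orthonormal features and distinct labels, $(m-1)/n$ are necessary and $O((m/n)\log^2 m)$ random ones suffice.

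## 1 INTRODUCTION

A deployed classifier is often told in its prompt which output belongs to each class, and this guidance changes after training. SIGMA (Anonymous, 2027) pairs each annotated input with guidance in which two bindings are swapped, and aligns the candidate scores of the two views. Its experiments report transfer to unseen compositions of swaps from few annotations.

The transfer is unexplained, because *a swap is only ever applied to the base guidance*. Swaps generate all permutations, but that helps only if consistency also holds at intermediate versions, which training never visits. SIGMA's composition bound is stated in terms of those unobserved errors, and its explicit linear model has the correct lookup built in. An expressive model can fit every training view and behave arbitrarily elsewhere.

The question is therefore about training: *does it select the model that follows every update, and how many annotations and edits does that take?* We answer this for a one-layer attention model. Among all ways of producing the required responses to single swaps, the true lookup has the smallest weights.

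We make three contributions.

- **Exact composition.** With linear heads and damped higher-order heads, exact swap alignment and weight decay force exact equivariance whenever the regularized semantic classifier is nonzero. This holds however cheap the shortcut is. We also treat finite alignment weights, gradient flow with many heads, and softmax heads on orthogonal features (Section 5.1).
- **Annotation and edit budgets.** In the linear-attention model, following all $m!$ versions costs no more labels than learning a linear classifier with fixed outputs. If that classifier has stable rank $r$, then $O((m/r)\log^2m)$ random edits suffice. When its rank is $O(r)$, no choice of edits improves this by more than the logarithmic factors. This addresses the selection question with which SIGMA ends (Section 5.2).
- **Necessity of the ingredients.** Kernel training of the same function class fails. Paired supervision and transported KL fail on an explicit dataset where alignment succeeds. The damping condition is sharp up to a constant (Sections 3 and 5.3).

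## 2 RELATED WORK

**Consistency and partial augmentation.** Elesedy & Zaidi (2021) and Yang et al. (2023) quantify the statistical benefit of symmetry and consistency. Tahmasebi et al. (2026) show that small random subsets of a group give approximate invariance, while exact invariance by averaging needs the whole group in a sufficiently rich class. Soleymani et al. (2025) obtain exact invariance by imposing generator constraints on the entire domain. Santos-Escriche et al. (2026) find empirically that transformers learn composite symmetries less easily than their components. Our constraints hold only at finitely many inputs and one base prompt, yet the resulting symmetry is exact everywhere.

**Generalization to unseen combinations.** Abbe et al. (2023) study low-degree bias on unseen inputs, and Ahuja & Mansouri (2024) prove compositional generalization through identifiability. The closest mechanism is that of Huang et al. (2025). They show that factorized output and value matrices enable out-of-context reasoning on a symmetric task with fixed attention, while a merged matrix does not. Lawrence et al. (2022) describe a related bias in linear group-convolutional networks. We learn the attention patterns, allow arbitrary data, and recover a whole group action.

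**Low-rank recovery.** Weight decay on a product is a nuclear-norm penalty (Srebro et al., 2004). We use the dual-certificate method of Candès & Recht (2009) and the golfing scheme of Gross (2011). The idea that an extremal map fixing generators should fix everything they generate was suggested by multiplicative domains (Choi, 1974). Our main new ingredient is an explicit certificate for swap measurements that needs no incoherence assumption.

## 3 PRELIMINARY STUDY

Let $m\ge3$ and $d=m-1$. Guidance $g\in S_m$ binds class $z$ to output $g(z)$, and the base guidance is $\mathrm{id}$. Centered scores $u(x,g)$ lie in $\mathcal H=\mathbf 1^\perp\subset\mathbb R^m$, with orthogonal projector $\Pi$. The permutation matrix $P_ge_z=e_{g(z)}$ acts on $\mathcal H$. A model is *equivariant* if $u(x,g)=P_gu(x,\mathrm{id})$ for all $x,g$. Write $\mathcal S$ for the set of all swaps.

**Diagnostic.** A swap is its own inverse, so the lookup $P_g$ and the backward lookup $P_g^{-1}$ agree on every training view. We test whether fixed features can separate them. Call a kernel *label-symmetric* if it has the form $\sum_jk_j(x,x')\chi_j(g^{-1}g')$, with each $\chi_j$ a class function.

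**Proposition 3.1 (Fixed features confuse an update with its inverse).** *Any linear combination of sections of a label-symmetric kernel at base and single-swap views satisfies $u(x,g)=u(x,g^{-1})$. At every input, its accuracy under uniformly random guidance is at most $1/2+1/m$.*

**Implication.** By the representer theorem, this applies to norm-regularized kernel learning with any loss, any consistency penalty, and any number of annotations. We therefore turn to learned features. All proofs are in Appendix A.

## 4 METHOD

### 4.1 ATTENTION OVER GUIDANCE

Let $\phi(x)\in\mathbb R^p$ be an arbitrary input encoding. Rule $z$ is a token with key $e_z$ and value $e_{g(z)}$. A linear attention head with query $W\phi(x)$ and output map $V$ returns $VP_gW\phi(x)$. We also allow heads of order $j$, which attend to $j$-tuples of rules:

$$u(x,g)=F(g)\phi(x),\qquad F(g)=M+\sum_h\tau_{j_h}V_hP_g^{\otimes j_h}W_h. \tag{1}$$

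Here $M:\mathbb R^p\to\mathcal H$ is the shortcut, $W_h:\mathbb R^p\to\mathcal H^{\otimes j_h}$, and $V_h:\mathcal H^{\otimes j_h}\to\mathcal H$. These matrices form the trainable parameters $\theta$. There are finitely many heads, at least one of order one. The fixed gains satisfy

$$\tau_1=1,\qquad 0<\tau_j\le(6j)^{-1/2}\quad(j\ge2). \tag{2}$$

The indicator of a permutation is a product of $m-1$ entries of the permutation matrix. With enough heads of orders up to $m-1$, $F$ can therefore be *any* function of $g$. Even first-order heads can jointly express the backward lookup.

### 4.2 ALIGNED TRAINING WITH WEIGHT DECAY

Unmarked norms are Euclidean or Frobenius. Define the weight cost, the residual, and the total single-swap residual by

$$\Omega(\theta)=\tfrac12\sum_h(\|V_h\|^2+\|W_h\|^2),$$

$$R(x,g)=u(x,g)-P_gu(x,\mathrm{id}),\qquad \varepsilon(x)^2=\sum_{s\in\mathcal S}\|R(x,s)\|^2.$$

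**Paired objective.** Given annotations $(x_i,z_i)_{i\le n}$ and cross-entropy $\ell$, let

$$\begin{aligned}J_\lambda(\theta)={}&\frac1{2n}\sum_i\Big[\ell(u(x_i,\mathrm{id}),z_i)+\mathbb E_{s\in\mathcal S}\,\ell(u(x_i,s),s(z_i))+\lambda\,\varepsilon(x_i)^2\Big]\\&+\mu\,\Omega(\theta)+\frac{\mu_0}2\|M\|^2.\end{aligned} \tag{3}$$

Up to rescaling $\lambda$, this is SIGMA's binding-edit objective with all classes as siblings, plus weight decay. We require $\mu,\mu_0>0$, and $\mu_0$ may be arbitrarily small.

**Exact alignment.** Put $\phi_i=\phi(x_i)$ and $L(A)=\frac1n\sum_i\ell(A\phi_i,z_i)$. For an edit set $\mathcal E\subseteq S_m$, consider

$$\min_\theta\ L(F(\mathrm{id}))+\mu\,\Omega(\theta)+\frac{\mu_0}2\|M\|^2\quad\text{subject to } R(x_i,g)=0\ \ (i\le n,\ g\in\mathcal E). \tag{$\mathrm P_{\mathcal E}$}$$

Problem $(\mathrm P_{\mathcal S})$ is Eq. (3) at $\lambda=\infty$. In $(\mathrm P_{\mathcal E})$ we also allow the *hard-margin loss* on separable data. It is $0$ if $\langle e_{z_i}-e_c,A\phi_i\rangle\ge1$ for all $i$ and $c\ne z_i$, and $+\infty$ otherwise.

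**Factorized reference.** The semantic classifier that never sees guidance is

$$A_\star=\arg\min_{A:\mathbb R^p\to\mathcal H}\ L(A)+\mu\sqrt d\,\|A\|. \tag{4}$$

For model (1), we assume throughout that $A_\star\ne0$. This is automatic for the hard-margin loss. For cross-entropy it means $\mu\sqrt d<\|\nabla L(0)\|$. The function $F_\star(g)=P_gA_\star$ is the analogue of SIGMA-F, which classifies first and then applies the binding by an external lookup.

### 4.3 A WEIGHT-COST PERSPECTIVE

A shortcut can produce the base scores almost for free. Responding to swaps, however, costs at least as much as the true lookup.

**Theorem 4.1 (Cost of alignment).** *Under Eq. (2), suppose $F(s)=P_sF(\mathrm{id})$ for all $s\in\mathcal S$ and $F(\mathrm{id})\ne0$. Then $\Omega(\theta)\ge\sqrt d\,\|F(\mathrm{id})\|$. Equality requires all higher-order heads to vanish and every first-order $V_h$ to be a multiple of the identity.*

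The proof constructs a linear functional of the single-swap responses. It recovers the full cost of a copying head, and at most three quarters of the cost of any other component.

## 5 RESULTS

### 5.1 MAIN RESULTS

**Theorem 5.1 (Single swaps give every composition).** *Consider model (1) under Eq. (2), with any training set for which $A_\star\ne0$. Every global minimizer of $(\mathrm P_{\mathcal S})$ has $M=0$ and satisfies*

$$u(x,g)=P_gA_\star\phi(x)\qquad\text{for every input }x\text{ and every }g\in S_m.$$

The whole candidate ranking is transported exactly, including at unseen inputs, even when $n=1$. The encoder may also be a deep network trained jointly with the heads. At a joint global minimizer, apply the theorem to the learned $\phi$.

The factorized parameterization matters. Penalizing the squared norms of the merged tensors $\sum_{h:j_h=j}V_h\otimes W_h$ gives a label-symmetric kernel, with $\chi_j(g)=(\operatorname{tr}P_g)^j$. That learner falls under Proposition 3.1.

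**Theorem 5.2 (Finite alignment weight).** *Assume Eq. (2) and $A_\star\ne0$, and let $0<\lambda<\infty$.*

*(a) If $J_\lambda(\theta)\le\min J_\lambda+\delta$, put $\delta'=\delta+4/(\lambda d)$. Then $\frac1n\sum_i\varepsilon(x_i)^2\le4\delta'/\lambda$, and every input satisfies*

$$\max_{g\in S_m}\|R(x,g)\|\le4\,\varepsilon(x)+\frac{28\sqrt m\,\delta'}{\mu}\|\phi(x)\|. \tag{5}$$

*(b) At a global minimizer, $\varepsilon(x)\le4\|\phi(x)\|/(\sigma\lambda\sqrt d)$, where $\sigma^2$ is the least nonzero eigenvalue of $\frac1n\sum_i\phi_i\phi_i^\top$.*

*(c) If every order $j$ in use has more than $d^{j+1}$ heads, gradient flow on $J_\lambda$ converges to a global minimizer from almost every initialization.*

Eq. (5) involves residuals only at the base guidance and does not grow with composition length.

**Softmax heads.** Now consider

$$u(x,g)=M\phi(x)+\sum_hV_hP_g\operatorname{softmax}(W_h\phi(x)),$$

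with $V_h:\mathbb R^m\to\mathcal H$ and $W_h:\mathbb R^p\to\mathcal H$. Use the penalties and constraints of $(\mathrm P_{\mathcal S})$, with mean base-view cross-entropy as the loss.

**Theorem 5.3 (Softmax attention).** *Suppose the training features are nonzero and mutually orthogonal. For any labels and any number of softmax heads, every global minimizer has $M=0$ and every $V_h$ a multiple of $\Pi$. It is therefore equivariant on all inputs and all of $S_m$.*

A single copying head can make the training loss arbitrarily small, so these minimizers fit the labels when $\mu$ is small.

### 5.2 LABEL AND EDIT EFFICIENCY

By Theorem 5.1, any accuracy guarantee for $A_\star$ holds simultaneously under all guidance. One example is the classical margin bound (Vapnik, 1998).

**Corollary 5.4 (No extra labels).** *Suppose annotations are i.i.d., $\|\phi(x)\|\le\rho$, and some $A^\circ$ has margin at least one almost surely. Under Eq. (2), solve $(\mathrm P_{\mathcal S})$ with the hard-margin loss. The probability, over the sample and a new pair $(x,z)$, that $g(z)$ fails to be the unique top output for some $g\in S_m$ is at most $2\rho^2\|A^\circ\|^2/(n+1)$.*

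We next allow arbitrary edits. Say that $\mathcal E$ *suffices* if every global minimizer of $(\mathrm P_{\mathcal E})$ computes $F_\star$. Let $r=\|A_\star\|^2/\|A_\star\|_{\rm op}^2$ be the stable rank.

**Theorem 5.5 (Annotations substitute for edits).** *Assume Eq. (2) and $A_\star\neq0$.*

*(a) If $\mathcal E$ suffices, then $\sum_{g\in\mathcal E}\operatorname{rank}((P_g-I)A_\star)\ge m-1$. In particular, $|\mathcal E|\ge(m-1)/\operatorname{rank}A_\star\ge(m-1)/n$.*

*(b) For an absolute constant $C$, a sample of at least $C(m/r)\log^2m$ independent uniform permutations suffices with probability at least $1-1/m$.*

With cross-entropy and $n\le m$ orthonormal features with distinct labels, $r\ge2n/3$. The two bounds then match up to $O(\log^2m)$:

$$\text{annotations}\times\text{edited prompts}\approx m.$$

With one such annotation per class, $O(\log^2m)$ prompts give exact behavior on all $m!$.

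Part (a) also shows that a set of swaps sufficing for every dataset must be all of $\mathcal S$. A single annotation of class $z$ requires all $m-1$ swaps involving $z$.

### 5.3 ABLATIONS

**Proposition 5.6 (Paired labels and KL can fail).** *Fix $\beta\ge0$, assume Eq. (2), and allow at least two first-order heads. For large $m$, there are two annotations and a $\mu>0$ with the following properties.*

*(a) Set $\lambda=0$ in Eq. (3) and add $\beta$ times the mean symmetric KL divergence between transported base predictions and swapped predictions. Every global minimizer has training loss at most $2m^{-3}$. Its mean cross-entropy on the same inputs under uniform guidance is at least $\log2-O(\log m/\sqrt m)$.*

*(b) At the same $\mu$, every global minimizer of $(\mathrm P_{\mathcal S})$ has mean cross-entropy at most $m^{-2}$ on these inputs under every guidance.*

**Proposition 5.7 (The damping rate is necessary).** *Fix $j\ge2$ and a gain $\tau_j\in(j^{-1/2},1]$, and use heads of orders $1$ and $j$. For large even $m$, there are a dataset and $\mu,\mu_0>0$ such that $A_\star\ne0$ and no global minimizer of $(\mathrm P_{\mathcal S})$ computes $F_\star$.*

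## 6 CONCLUSION

In model (1), exact score alignment with weight decay recovers the factorized classifier. This gives transfer to every composition, the label requirement of a fixed-output task, and an edit budget that is nearly optimal for well-conditioned classifiers.

The results concern one attention layer with orthogonal rule embeddings and no positions, and they allow any two classes to be swapped. They do not cover deep language models. The separation of keys from values is essential to the swap results: if heads with the roles exchanged were equally cheap, the backward lookup would be a second minimizer. Softmax heads with correlated features and deeper models remain open.

## REFERENCES

E. Abbe, S. Bengio, A. Lotfi, and K. Rizk. Generalization on the unseen, logic reasoning and degree curriculum. *ICML*, 2023.

K. Ahuja and A. Mansouri. On provable length and compositional generalization. arXiv:2402.04875, 2024.

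Anonymous. SIGMA: Label-efficient training of language models to follow changing structured guidance. Submitted to *ICLR*, 2027.

S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 2003.

E. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 2009.

M.-D. Choi. A Schwarz inequality for positive linear maps on C\*-algebras. *Illinois Journal of Mathematics*, 1974.

B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 2011.

B. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.

Y. Huang, H. Zhu, T. Guo, J. Jiao, S. Sojoudi, M. Jordan, S. Russell, and S. Mei. Generalization or hallucination? Understanding out-of-context reasoning in transformers. arXiv:2506.10887, 2025.

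H. Lawrence, K. Georgiev, A. Dienes, and B. Kiani. Implicit bias of linear equivariant networks. *ICML*, 2022.

J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria, Bologna*, 1984.

J. Lu and S. Steinerberger. Neural collapse under cross-entropy loss. *Applied and Computational Harmonic Analysis*, 2022.

E. Santos-Escriche, V. Engelmayer, Y.-W. E. Lin, and S. Jegelka. How do transformers learn to represent symmetries? arXiv:2610.10305, 2026.

A. Soleymani, B. Tahmasebi, S. Jegelka, and P. Jaillet. Learning with exact invariances in polynomial time. *ICML*, 2025.

N. Srebro, J. Rennie, and T. Jaakkola. Maximum-margin matrix factorization. *NeurIPS*, 2004.

B. Tahmasebi, M. Weber, and S. Jegelka. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418, 2026.

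J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

S. Yang, Y. Dong, R. Ward, I. Dhillon, S. Sanghavi, and Q. Lei. Sample efficiency of data augmentation consistency regularization. *AISTATS*, 2023.

## A THEORETICAL ANALYSIS AND PROOFS

**Proof roadmap.** Appendix A.1 reduces exact recovery to a certificate, and Appendix A.2 constructs one from swaps. Appendices A.3–A.5 derive its consequences. Appendix A.6 constructs a certificate from few random edits, and Appendix A.7 proves the negative results.

### A.1 CERTIFICATES IMPLY EXACT RECOVERY

We use three elementary facts. The representation $\mathcal H$ is nontrivial and absolutely irreducible. For uniform $g$ and any operator $N$ on $\mathcal H$, Schur's lemma gives

$$\mathbb EP_g=0,\qquad \mathbb E\,P_gNP_g^\top=\tfrac{\operatorname{tr}N}{d}I. \tag{A.1}$$

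A symmetric operator $Q$ on $\mathcal H$ is a symmetric $m\times m$ matrix with zero row sums. Comparing off-diagonal entries gives

$$Q=\sum_{a<b}Q_{ab}(P_{(ab)}-I),\qquad\sum_{a<b}Q_{ab}^2\le\tfrac12\|Q\|^2. \tag{A.2}$$

Finally, $P_s^{\otimes j}$ is a product of $j$ commuting symmetric involutions $U_1,\dots,U_j$, one per tensor factor. Thus $(I-P_s^{\otimes j})^2=2(I-P_s^{\otimes j})\preceq2\sum_k(I-U_k)$. Since $\sum_s(I-P_s)=mI$ on $\mathcal H$,

$$\sum_{s\in\mathcal S}\|(P_s^{\otimes j}-I)y\|^2\le2jm\|y\|^2. \tag{A.3}$$

The minimizer in Eq. (4) vanishes on the orthogonal complement of the training features. It is unique, by strict convexity of $\ell$ on $\mathcal H$ or, for the hard-margin loss, by uniqueness of projections. Let $\Phi_\star$ be the minimum value and put $A=A_\star/\|A_\star\|$. Convex optimality gives

$$L(B)+\mu\sqrt d\,\langle A,B\rangle\ge\Phi_\star\quad\text{for all }B. \tag{A.4}$$

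One head with $V=\kappa I$, $W=A_\star/\kappa$ and $\kappa^2=\|A_\star\|/\sqrt d$ computes $F_\star$. It attains the value $\Phi_\star$ in Eq. (3) and in every $(\mathrm P_{\mathcal E})$.

Decompose each first-order head orthogonally as

$$V=vI/\sqrt d+V_\perp,\qquad W=wA+W_\perp.$$

For a higher-order head, set $v=w=0$, $V_\perp=V$ and $W_\perp=W$. The weight spent outside the lookup is

$$\xi=\tfrac12\sum_h(\|V_{h\perp}\|^2+\|W_{h\perp}\|^2).$$

**Definition.** A *certificate* on $\mathcal E$ for a unit-norm matrix $A$ is a functional

$$\Lambda(F)=\sum_{g\in\mathcal E}\langle K_gA,\ F(g)-F(\mathrm{id})\rangle,$$

with operators $K_g$ on $\mathcal H$, such that every head, viewed as a function of $g$, satisfies

$$|\Lambda(\tau_jVP^{\otimes j}W)-vw|\le\tfrac34\|V_\perp\|\|W_\perp\|. \tag{A.5}$$

Taking $V=I$ gives $\Lambda(PB)=\sqrt d\langle A,B\rangle$. Summing Eq. (A.5) over heads gives $\Lambda(F)\le\sum_hv_hw_h+\frac34\xi\le\Omega-\frac14\xi$. Writing $R(g)=F(g)-P_gF(\mathrm{id})$, we obtain

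$$\Omega(\theta)\ge\sqrt d\,\langle A,F(\mathrm{id})\rangle+\Lambda(R)+\xi/4. \tag{A.6}$$

**Lemma A.1.** *If $A_\star/\|A_\star\|$ has a certificate on $\mathcal E$, then every global minimizer of $(\mathrm P_{\mathcal E})$ has $M=0$ and computes $F_\star$.*

*Proof.* For feasible $\theta$ and $g\in\mathcal E$, $R(g)$ vanishes on the span of the training features. This span contains the rows of $A$, so $\Lambda(R)=0$. By Eqs. (A.4) and (A.6), the objective is at least $\Phi_\star+\mu\xi/4+\mu_0\|M\|^2/2$.

A minimizer therefore has $\xi=0$ and $M=0$. Then $F(g)=P_gF(\mathrm{id})$ and $\Omega\ge|\sum_hv_hw_h|=\sqrt d\|F(\mathrm{id})\|$. Hence $F(\mathrm{id})$ minimizes Eq. (4). □

### A.2 THE SWAP CERTIFICATE

**Lemma A.2.** *Every unit-norm $A:\mathbb R^p\to\mathcal H$ has a certificate on $\mathcal S$ that also satisfies $\sum_s\|K_sy\|^2\le\|y\|^2$ for all $y\in\mathcal H$.*

*Proof.* Let $\psi_1,\dots,\psi_d$ be an orthonormal eigenbasis of $AA^\top$. Its eigenvalues $\sigma_k^2$ sum to one. Put $S^{kk}=\psi_k\psi_k^\top$ and $S^{kl}=\psi_k\psi_l^\top+\psi_l\psi_k^\top$ for $k\ne l$. Define the symmetric operators

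$$K_{(ab)}=d^{-1/2}\sum_{k,l}S^{kl}_{ab}\,\psi_k\psi_l^\top.$$

*First-order heads.* Let $N=WA^\top$, and take entries of $V$ and $N$ in the basis $\psi$. By Eq. (A.2),

$$\sqrt d\,\Lambda(VPW)=\sum_{k,l}\psi_k^\top VS^{kl}N\psi_l=\operatorname{tr}V\operatorname{tr}N+\sum_{k\ne l}V_{kl}N_{kl}.$$

The first term is $\sqrt d\,vw$. Both $I$ and $AA^\top$ are diagonal in this basis. The second term is therefore unchanged when $V,N$ are replaced by $V_\perp,W_\perp A^\top$, and its absolute value is at most $\|V_\perp\|\|W_\perp\|$. Since $d^{-1/2}<3/4$, Eq. (A.5) follows.

*Size of the coefficients.* For fixed $k$, the matrices $S^{kl}$ are orthogonal and have squared norm at most $2$. For $y=\sum_ly_l\psi_l$, Eq. (A.2) gives

$$\sum_s\langle\psi_k,K_sy\rangle^2\le\frac1{2d}\Big\|\sum_ly_lS^{kl}\Big\|^2\le\frac{\|y\|^2}d.$$

Summing over $k$ gives $\sum_s\|K_sy\|^2\le\|y\|^2$. Summing with weights $\sigma_k^2$ gives $\sum_s\|A^\top K_sy\|^2\le\|y\|^2/d$.

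*Higher-order heads.* Apply the last bound to the columns of $V$, and use Cauchy–Schwarz and Eq. (A.3):

$$\Big|\tau_j\sum_s\langle V^\top K_sA,(P_s^{\otimes j}-I)W\rangle\Big|\le\tau_j\sqrt{2jm/d}\,\|V\|\|W\|.$$

Since $m/d\le3/2$, Eq. (2) makes the factor at most $1/\sqrt2<3/4$. □

Lemmas A.1 and A.2 prove **Theorem 5.1**. For **Theorem 4.1**, use Eq. (A.6) with $A=F(\mathrm{id})/\|F(\mathrm{id})\|$ and $\Lambda(R)=0$.

### A.3 FINITE ALIGNMENT WEIGHT

*Proof of Theorem 5.2(a).* Let $\bar\varepsilon^2=\frac1n\sum_i\varepsilon(x_i)^2$. Gradients of $\ell$ have norm at most $\sqrt2$. Stationarity in Eq. (4) thus reads $\mu\sqrt dA=-\frac1n\sum_i\gamma_i\phi_i^\top$ with $\|\gamma_i\|\le\sqrt2$. Lemma A.2 gives

$$\mu|\Lambda(R)|=\frac1{n\sqrt d}\Big|\sum_{i,s}\langle K_s\gamma_i,R(x_i,s)\rangle\Big|\le\sqrt{2/d}\;\bar\varepsilon.$$

There are $md/2$ swaps, so the supervised part of $J_\lambda$ is at least $L(F(\mathrm{id}))-\bar\varepsilon/\sqrt{md}$. Combine these bounds with Eqs. (A.4) and (A.6), and use $\min J_\lambda\le\Phi_\star$:

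$$\delta\ge-\frac{2\bar\varepsilon}{\sqrt d}+\frac\lambda2\bar\varepsilon^2+\frac\mu4\xi\ \ge\ -\frac4{\lambda d}+\frac\lambda4\bar\varepsilon^2+\frac\mu4\xi.$$

Hence $\bar\varepsilon^2\le4\delta'/\lambda$ and $\xi\le4\delta'/\mu$.

Now fix any $x$, and write $\phi=\phi(x)$ and $a=A\phi$. Expanding the heads gives

$$R(x,g)=Z(P_g-I)+\eta(g)-\eta(\mathrm{id}),\qquad Z(X)=BXa+Xb.$$

Here $B=\sum_{j_h=1}w_hV_{h\perp}$ has trace zero, $b\in\mathcal H$ does not depend on $g$, and $\eta(g)=\sum_h\tau_{j_h}V_{h\perp}P_g^{\otimes j_h}W_{h\perp}\phi$. We have $\|\eta(g)\|\le\xi\|\phi\|$. By Eq. (A.3) and $\tau_j\sqrt j\le1$,

$$\zeta:=\Big(\sum_s\|Z(P_s-I)\|^2\Big)^{1/2}\le\varepsilon(x)+\sqrt{2m}\,\xi\|\phi\|.$$

Eq. (A.2) and Cauchy–Schwarz show that $2\|Q\|^2\le\sum_s\langle Q,P_s-I\rangle^2$ for symmetric $Q$. Apply this to each coordinate of $Z$, restricted to symmetric operators. If $E$ ranges over an orthonormal basis of those operators, we get $2\sum_E\|Z(E)\|^2\le\zeta^2$.

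Use $\sum_EENE=\frac12(N^\top+(\operatorname{tr}N)I)$ and put $t=\|B\|\|a\|$. Then

$$\zeta^2\ge\|Ba\|^2+t^2+2a^\top Bb+m\|b\|^2\ge t^2-2t\|b\|+3\|b\|^2\ge\tfrac13(t+\|b\|)^2.$$

Consequently, for every $g$,

$$\|R(x,g)\|\le2(t+\|b\|)+2\xi\|\phi\|\le4\varepsilon(x)+7\sqrt m\,\xi\|\phi\|.$$

The bound on $\xi$ gives Eq. (5). □

*Proof of (b).* At a minimizer, $M$ and all $W_h$ vanish on the complement of the training span, since projection would otherwise lower the penalty. So $\varepsilon(x)^2=\phi^\top Q\phi$ for some $Q\succeq0$ supported on that span. It satisfies $\sigma^2\operatorname{tr}Q\le\bar\varepsilon^2\le16/(\lambda^2d)$. □

*Proof of (c).* We follow Burer & Monteiro (2003) and Haeffele & Vidal (2017). For each order, stack the vectorized head matrices as the columns of $\mathbf V$ and $\mathbf W$. Then $J_\lambda=f+\mu\Omega$, where $f$ is smooth and jointly convex in $M$ and the products $T=\mathbf V\mathbf W^\top$. Let $G=\nabla_Tf$. At a critical point,

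$$\nabla_Mf=0,\qquad G\mathbf W=-\mu\mathbf V,\qquad G^\top\mathbf V=-\mu\mathbf W.$$

In particular, $\sum\langle G,T\rangle=-\mu\Omega(\theta)$, where the sum is over orders. If every $\|G\|_{\rm op}\le\mu$, convexity gives, for any other $\theta'$,

$$J_\lambda(\theta')\ge f(\theta)+\sum\langle G,T'-T\rangle+\mu\Omega(\theta')\ge J_\lambda(\theta).$$

Otherwise choose unit vectors $a,b$ with $a^\top Gb<-\mu$. The matrix $\mathbf V$ has more columns than rows, so $\mathbf Vy=0$ for some unit $y$, and then $\mathbf Wy=0$. Adding $t\,ay^\top$ to $\mathbf V$ and $t\,by^\top$ to $\mathbf W$ changes $J_\lambda$ by $t^2(a^\top Gb+\mu)+O(t^4)$. Every critical point is thus a global minimizer or has a negative Hessian eigenvalue.

The function $J_\lambda$ is coercive and real-analytic. Bounded gradient trajectories of analytic functions converge to critical points (Łojasiewicz, 1984). For a $C^1$ map with nonsingular Jacobian, the points whose iterates converge to a linearly unstable fixed point have measure zero (Lee et al., 2019). Apply this to the time-one map of the flow. □

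### A.4 SOFTMAX HEADS

Let $\bar e_z=\Pi e_z/\|\Pi e_z\|$. For $t\ge0$, define $f(t)$ by $\Pi\operatorname{softmax}(t\bar e_z)=f(t)\bar e_z$. Then $f(t)>0$ for $t>0$.

**Lemma A.3.** *For $w\in\mathcal H$, $\|\Pi\operatorname{softmax}(w)\|\le f(\|w\|)$.*

*Proof.* Let $w$ maximize $\log\|\operatorname{softmax}(w)\|^2$ on the sphere of radius $t>0$ in $\mathcal H$. Put $\alpha=\operatorname{softmax}(w)$, $S=\|\alpha\|^2$ and $a(y)=e^y/\sum_ke^{w_k}$. For Lagrange multipliers $\nu_0,\nu_1$, every coordinate of $w$ is a root of

$$\chi(y)=2a(y)^2/S-2a(y)-\nu_1y-\nu_0.$$

Multiplying by $w_k$ and summing gives $\nu_1t^2=(2/S)\operatorname{Cov}_{k\sim\alpha}(w_k,\alpha_k)>0$. Hence $\chi'=4a^2/S-2a-\nu_1$ changes sign once, from negative to positive. The nonconstant vector $w$ therefore takes exactly two values, and $\chi'>0$ at the larger.

If two coordinates $k,l$ took the larger value, the second derivative of the Lagrangian along the tangent direction $e_k-e_l$ would be $2\chi'>0$. This contradicts maximality, so $w=t\bar e_z$ for some $z$. Finally, $\|\Pi\alpha\|^2=S-1/m$. □

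As in analyses of neural collapse (Lu & Steinerberger, 2022), Jensen's inequality and $u_z\le\sqrt{d/m}\|u\|$ give

$$\ell(u,z)\ge\log\big(1+d\,e^{-\sqrt{m/d}\,\|u\|}\big)\qquad(u\in\mathcal H), \tag{A.7}$$

with equality at $u=\|u\|\bar e_z$.

*Proof of Theorem 5.3.* Take a minimizer. Put $u_i=u(x_i,\mathrm{id})$ and $t_{hi}=\|W_h\phi_i\|$. Build a second model with

$$M'=0,\qquad V_h'=\|V_h\|\Pi/\sqrt d,\qquad W_h'\phi_i=t_{hi}\bar e_{z_i},$$

and with $W'_h$ zero on the complement of the training span. Orthogonality of the features gives $\|W_h'\|\le\|W_h\|$. The new model is equivariant, hence feasible. Its base score at $x_i$ is $T_i\bar e_{z_i}$, where $T_i=d^{-1/2}\sum_h\|V_h\|f(t_{hi})$.

Suppose $u_i\ne0$. Apply Lemma A.2 with $p=1$ and $A=u_i/\|u_i\|$ to the function $g\mapsto u(x_i,g)$. This function is a constant plus first-order heads with matrices $V_h|_{\mathcal H}$ and $\Pi\operatorname{softmax}(W_h\phi_i)$. Alignment, Eq. (A.5), Cauchy–Schwarz and Lemma A.3 give

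$$\sqrt d\,\|u_i\|\le\sum_h\big(v_h^2+\tfrac9{16}\|V_{h\perp}\|^2\big)^{1/2}f(t_{hi})\le\sqrt d\,T_i.$$

These inequalities also hold when $u_i=0$. By Eq. (A.7), the new model has no larger loss. Minimality forces $M=0$ and $\|u_i\|=T_i$ for every $i$.

If $V_h$ is not a multiple of $\Pi$, its coefficient in the middle sum is strictly below $\|V_h\|$. Equality then forces $t_{hi}=0$ for all $i$. Deleting head $h$ from the new model would preserve its training scores and strictly lower its penalty, a contradiction. □

### A.5 LABEL COMPLEXITY

*Proof of Corollary 5.4.* By Theorem 5.1, it is enough to bound the error of the hard-margin classifier. We recall the leave-one-out argument.

Let $B$ be the solution on $n+1$ points, and put $\Psi_{ic}=(e_{z_i}-e_c)\phi_i^\top$. Then $B=\sum\alpha_{ic}\Psi_{ic}$, with nonnegative multipliers supported on tight constraints and $\sum\alpha_{ic}=\|B\|^2\le\|A^\circ\|^2$.

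Let $B'$ be the solution without point $i$, and put $\alpha_i=\sum_c\alpha_{ic}$. Optimality of $B'$ gives $\langle B',B-B'\rangle\ge0$. Its feasibility on the other points then gives

$$\|B-B'\|^2\le\langle B,B-B'\rangle\le\sqrt2\rho\,\alpha_i\|B-B'\|.$$

If $B'$ fails at point $i$, then $\|B-B'\|\ge1/(\sqrt2\rho)$, so $\alpha_i\ge1/(2\rho^2)$. At most $2\rho^2\|A^\circ\|^2$ indices can fail. Exchangeability finishes the proof. □

### A.6 EDIT BUDGETS

*Proof of Theorem 5.5(a).* Suppose the ranges of $(P_g-I)A_\star$, $g\in\mathcal E$, do not span $\mathcal H$. Let $Q\ne0$ project onto the orthogonal complement of their span. Change the one-head realization of $F_\star$ to $V=\kappa(I-tQ)$ and $M=tQA_\star$. It now computes $P_gA_\star-tQ(P_g-I)A_\star$, which equals $F_\star$ on $\mathcal E\cup\{\mathrm{id}\}$.

The head penalty falls to first order in $t$, while the shortcut penalty is $O(t^2)$. The optimal value is therefore below $\Phi_\star$. By Theorem 4.1, every realization of $F_\star$ has value at least $\Phi_\star$, so $\mathcal E$ does not suffice. □

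For part (b) we use the matrix Bernstein inequality (Tropp, 2012). Let $Y_1,\dots,Y_q$ be independent centered $d_1\times d_2$ matrices with $\|Y_k\|_{\rm op}\le b$. Suppose $\sum\mathbb EY_kY_k^\top$ and $\sum\mathbb EY_k^\top Y_k$ have operator norm at most $\nu$. Then

$$\Pr\Big\{\Big\|\sum_kY_k\Big\|_{\rm op}\ge t\Big\}\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\nu+2bt/3}\Big). \tag{A.8}$$

The probability is also at most $(d_1+d_2)e^{-t^2/(3qb^2)}$, since we may take $\nu=qb^2$ and the event is empty for $t>qb$.

*Proof of Theorem 5.5(b).* We construct a certificate and apply Lemma A.1. Put $\Gamma=AA^\top$, so that $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|_{\rm op}=1/r\ge1/d$.

**Step 1: Moment conditions.** Group the edits into pairs $(g_k,g_k')$ and put $X_k=P_{g_k}-P_{g_k'}$. Given operators $H_k$ on $\mathcal H$, define

$$\Lambda(F)=\sum_k\langle H_kA,F(g_k)-F(g'_k)\rangle,\qquad \mathfrak m(\Lambda)=\Big(\sum_kH_k\Gamma X_k^\top,\ \frac1d\sum_kX_k^\top H_k\Big).$$

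We identify $\Lambda$ with its coefficients $(H_k)$. The pair $\mathfrak m(\Lambda)$ lies in

$$\mathcal V=\{(B,D):\operatorname{tr}B=d\operatorname{tr}(D\Gamma)\},$$

which we norm by $\max(\|B\|_{\rm op},\|D\|_{\rm op})$. Let $|\Lambda|$ be the supremum of $|\Lambda(\text{head})|$ over heads with $v=w=0$ and $\|V\|=\|W\|=1$.

If $\mathfrak m(\Lambda)=(I,I)$, then $\Lambda(VPA)=\operatorname{tr}V$ and $\Lambda(PW)=d\langle A,W\rangle$. Hence $\Lambda(VPW)=\sqrt d\,vw+\Lambda(V_\perp PW_\perp)$. So $\Lambda/\sqrt d$ is a certificate provided that also $|\Lambda|\le\frac34\sqrt d$.

**Step 2: One batch.** Fix $y=(B,D)\in\mathcal V$ of norm at most one. Take $q=\lceil C_1(d/r)\log m\rceil$ fresh pairs, and set

$$B_0=B-\tfrac{\operatorname{tr}B}dI,\qquad Z_k=B_0X_k+X_kD,\qquad H_k=\tfrac d{2q}Z_k.$$

This defines $\Lambda_y$, linearly in $y$. For a large absolute constant $C_1$, we claim that with probability at least $1-m^{-10}$,

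$$\|\mathfrak m(\Lambda_y)-y\|\le\tfrac1{10},\qquad|\Lambda_y|\le\sqrt d,\qquad|\Lambda_y|\le0.4\sqrt d\ \text{ if }y=(I,I). \tag{A.9}$$

By Eq. (A.1), $\mathbb EXNX^\top=\mathbb EX^\top NX=(2\operatorname{tr}N/d)I$. Thus $\mathbb E\,\mathfrak m(\Lambda_y)=(B_0+\operatorname{tr}(D\Gamma)I,\,D)=y$. We also have $\|Z_k\|_{\rm op}\le6$ and

$$\mathbb EZ_k\Gamma Z_k^\top\preceq2B_0\,\mathbb E[X\Gamma X^\top]B_0^\top+2\,\mathbb E[XD\Gamma D^\top X^\top]\preceq(20/d)I.$$

The summands $G_k=H_k\Gamma X_k^\top$ therefore satisfy $\|G_k\|_{\rm op}\le6d/(qr)$ and

$$\mathbb EG_kG_k^\top\preceq\frac{d^2}{q^2r}\mathbb EZ_k\Gamma Z_k^\top\preceq\frac{20d}{q^2r}I,\qquad \mathbb EG_k^\top G_k\preceq\frac{9d^2}{q^2}\mathbb EX\Gamma^2X^\top\preceq\frac{18d}{q^2r}I.$$

The summands of the second component of $\mathfrak m$ have operator norm at most $6/q$. After centering, Eq. (A.8) gives the first claim.

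For a first-order head,

$$\mathbb E\Lambda_y(VPW)=\langle B_0,V\rangle\langle A,W\rangle+\operatorname{tr}V\,\langle DA,W\rangle,$$

which vanishes when $v=w=0$. For a head of order $j\ge2$ with $\|V\|=\|W\|=1$, the mean is

$$\tau_jd\;\mathbb E\big\langle V^\top(B_0P_g+P_gD)A,\ P_g^{\otimes j}W\big\rangle.$$

By Cauchy–Schwarz and Eq. (A.1), its absolute value is at most $\tau_j\sqrt d(\|B_0\|_{\rm op}+\|D\|_{\rm op})$. Since $\tau_j\le12^{-1/2}$, this is below $0.9\sqrt d$, and below $0.3\sqrt d$ when $y=(I,I)$.

It remains to bound the fluctuation. For order $j\ge1$, each summand is a bilinear form in $(V,W)$ of norm at most $2\tau_j\|H_kA\|_{\rm op}\le6\tau_jd/(q\sqrt r)$. It depends on $W$ only through its restriction to the row space of $A$, so its matrix has both dimensions at most $d^{j+1}$. Since $\tau_j^{-2}\ge j$, a deviation of $0.1\sqrt d$ has probability at most $2d^{j+1}e^{-c\,jqr/d}$, for an absolute $c>0$. Summing over $j$ proves Eq. (A.9).

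**Step 3: Golfing.** Take $T=\lceil\log_{10}(100d^4)\rceil$ independent batches. Starting from $y_0=y$, put

$$y_t=y_{t-1}-\mathfrak m\big(\Lambda^{(t)}_{y_{t-1}}\big),\qquad \mathsf Sy=\sum_{t\le T}\Lambda^{(t)}_{y_{t-1}},\qquad\mathsf Ey=y_T.$$

The maps $\mathsf S$ and $\mathsf E$ are linear, and $\mathfrak m(\mathsf Sy)=y-\mathsf Ey$. Apply Eq. (A.9) conditionally on earlier batches, rescaling each residual. For fixed unit $y$, with probability at least $1-Tm^{-10}$,

$$\|\mathsf Ey\|\le10^{-T},\qquad|\mathsf Sy|\le\tfrac{10}9\sqrt d.$$

For $y_\star=(I,I)$, the second bound improves to $0.52\sqrt d$.

**Step 4: Exactness.** By Auerbach's lemma, $\mathcal V$ has a basis of at most $2d^2$ unit vectors whose coordinate functionals have norm one. With probability at least $1-1/m$, Step 3 succeeds for $y_\star$ and for this whole basis, using the same batches. Then $\|\mathsf E\|\le2d^210^{-T}\le\frac12$, and $|\mathsf Sy|\le3d^{5/2}\|y\|$ for all $y$. Set

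$$\Lambda=\mathsf S(\mathrm{Id}-\mathsf E)^{-1}y_\star=\mathsf Sy_\star+\mathsf S(\mathrm{Id}-\mathsf E)^{-1}\mathsf Ey_\star.$$

Then $\mathfrak m(\Lambda)=(I,I)$ exactly, and $|\Lambda|\le0.52\sqrt d+6d^{5/2}10^{-T}<\frac34\sqrt d$. We used $2qT=O((m/r)\log^2m)$ edits. Any further edits receive coefficient zero. □

**The orthonormal example.** Suppose the features are orthonormal and the labels distinct. Eq. (A.7), uniqueness and symmetry show that $A_\star$ is a multiple of $\sum_i\bar e_{z_i}\phi_i^\top$. The Gram matrix of the $\bar e_{z_i}$ is at most $(m/d)I$, so $r\ge nd/m\ge2n/3$. When $n=1$, only the swaps involving $z_1$ move $A_\star$.

### A.7 NEGATIVE RESULTS

*Proof of Proposition 3.1.* For $s\in\mathcal S\cup\{\mathrm{id}\}$, we have $g^{-1}s=(sg)^{-1}$. Every permutation is conjugate to its inverse, so $g^{-1}s$ is conjugate to $gs$. Each kernel section thus takes the same value at $g$ and $g^{-1}$. The required outputs $g(z)$ and $g^{-1}(z)$ coincide with probability $2/m$. Otherwise at most one of the two predictions is correct. □

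*Proof of Proposition 5.6.* Take features $\phi_\pm=(1,\pm m^{-1/2})$ with labels $1$ and $2$. Put $\gamma=5\log m$, $\mu=m^{-3}/(5\gamma\sqrt m)$, $y=e_1-e_2$ and $D=\operatorname{diag}(1,1,0,\dots,0)$. Consider two heads,

$$V_1=I,\quad W_1=2\gamma\,\Pi(e_1+e_2)\,(1,0),\qquad V_2=\Pi D,\quad W_2=\gamma\sqrt m\,y\,(0,1).$$

After balancing the factors in each head, $\Omega\le5\gamma\sqrt m$. Up to a common shift, the scores are

$$2\gamma(e_{g(1)}+e_{g(2)})\pm\gamma D(e_{g(1)}-e_{g(2)}).$$

A single swap leaves at least one of $g(1),g(2)$ in $\{1,2\}$. Every training view therefore has margin at least $\gamma$ and loss at most $m^{-4}$.

The symmetric KL divergence is the inner product of the difference in probabilities with the difference in scores. After transport, these have $\ell_1$ norm at most $4m^{-4}$ and $\ell_\infty$ norm at most $\gamma$, respectively. For large $m$, the objective is thus at most $2m^{-3}$. Every minimizer has at most this loss and satisfies $\Omega\le10\gamma\sqrt m$.

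For such a minimizer, consider the score of the correct output minus that of the other output in $\{g(1),g(2)\}$. Averaged over the two inputs, this gap is $m^{-1/2}\langle P_gy,F(g)(0,1)^\top\rangle$. The shortcut contributes mean zero over uniform $g$. By Cauchy–Schwarz and Eq. (A.1), the mean gap is at most

$$m^{-1/2}\sum_h(\mathbb E\|V_h^\top P_gy\|^2)^{1/2}\|W_h\|\le m^{-1/2}\sqrt{2/d}\;\Omega\le10\gamma\sqrt{2/d}.$$

Cross-entropy at gap $t$ is at least $\log(1+e^{-t})\ge\log2-t/2$. This proves (a).

For (b), evaluate Eq. (4) at $W_1+W_2$, which has margin $2\gamma$ and norm at most $3\gamma\sqrt m$. This gives $\Phi_\star\le m^{-4}+m^{-5/2}\le m^{-2}$. In particular $A_\star\ne0$, and Theorem 5.1 applies. □

*Proof of Proposition 5.7.* Let $a\in\mathcal H$ have entries $\pm m^{-1/2}$. Take $p=1$, cross-entropy, and one annotation of each class $z$ with feature $\sqrt m\,a_z$. By uniqueness and symmetry, $A_\star=ta$, with $t>0$ for small $\mu$. Any realization of $F_\star$ satisfies $t=\mathbb E\langle P_ga,F(g)\rangle\le\Omega/\sqrt d$, by Cauchy–Schwarz and Eq. (A.1).

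Every swap either fixes $a$ or has $\langle a,P_sa\rangle=\omega:=1-4/m$. Put

$$\kappa=\frac1{\tau_jj\omega^{j-1}},\qquad\kappa'=\kappa j\,\frac{1-\omega^{j-1}}{1-\omega^j}\le\kappa j.$$

Take one head of order $j$, with $W=t\,a^{\otimes j}$ and

$$V(y_1\otimes\cdots\otimes y_j)=\kappa\sum_ky_k\prod_{l\ne k}\langle a,y_l\rangle-\kappa'a\prod_l\langle a,y_l\rangle.$$

Substitution gives $\tau_jV(P_s^{\otimes j}-I)W=(P_s-I)A_\star$ for every swap. Choosing $M$ so that $F(\mathrm{id})=A_\star$ makes this model feasible. Moreover,

$$\|V\|\le\kappa\big(\sqrt{jd+j^2}+j\big)=(1+o(1))\frac{\sqrt d}{\tau_j\sqrt j}<\sqrt d$$

for large $m$. After balancing, $\Omega<t\sqrt d$. For small $\mu_0$, this model has a lower objective than every realization of $F_\star$. □
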